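\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=28mm]{geometry}

\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\trunc}{\mathrm{trunc}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the queue length formula for queues fed by $K$
customers in a finite interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an initially empty queue fed by $K$ customers whose arrival
times are independent with a common density $f$ on $(0,T]$. Hayashi,
Inoue, and Takine expressed its time-dependent queue length distribution
through an auxiliary queue with Poisson arrivals at a rate proportional
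to $f$. The two queues are assumed to have the same conditional
distribution of the number of departures, given the arrivals so far. We
give a short, self-contained proof of this formula. It computes the
probability of one elementary event in both models, and the coefficients
of the formula appear as the quotient of the two answers. Next, for
piecewise Markovian queues with piecewise constant $f$, the same
comparison gives the truncation error of their computational procedure
on $(0,T]$ exactly. Their error bound follows in a few lines.

\medskip\noindent
\textbf{Keywords} continuous-time binomial process $\cdot$
non-homogeneous Poisson process $\cdot$ time-dependent queue length
distribution $\cdot$ truncation error
\end{abstract}

\section{Introduction}

A clinic or a canteen is open for a limited period, and it often knows
how many people will come but not when each will appear. A natural model
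lets $K$ customers draw their arrival times independently from a
probability density function (pdf) $f$ on $(0,T]$. Following Hayashi,
Inoue, and Takine \cite{HIT}, we call the resulting arrival process a
\emph{continuous-time binomial process} (CTBP). Its increments are
dependent, which makes it harder to work with than a non-homogeneous
Poisson process (NHPP).

\smallskip\noindent
\emph{Motivation}\quad
The main theorem of \cite{HIT}, Theorem 9 there, removes this obstacle.
It writes the queue length distribution under CTBP arrivals as a weighted
sum of state probabilities of an auxiliary queue with NHPP arrivals and
an equivalent service mechanism. Its proof has four stages. The
finite-dimensional distributions of the two counting processes are shown
to agree conditionally on the count at time $t$ (Lemma 4 and Appendix A).
This is translated into a statement on arrival times (Corollary 5), and
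then into one on departures (Lemma 8). Finally, the conditioning is
undone by Bayes' rule. Our aim is to show that this passage to
conditional distributions and back can be omitted.

\smallskip\noindent
\emph{Related Work}\quad
Queues with a finite pool of customers were studied in discrete time in
\cite{Minh}. Fluid and diffusion limits are obtained in \cite{HJW}, and
transforms of time-dependent quantities in \cite{BKM,MR}.

The link with the Poisson process is classical. By the order statistics
property, an NHPP conditioned on its total count is a CTBP
\cite[Section 2.4]{Kingman}; see \cite[Section 2.1]{HR} for the queueing
context. This property is used in \cite{KS,MN} to compute boundary
crossing probabilities of empirical distribution functions. It also
suggests the shortest earlier route to the theorem that we know, namely
to condition the auxiliary queue on having $K$ arrivals in total. That
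interpretation is given in \cite[Remark 10]{HIT}, and a Markovian model
with balking is defined and analyzed by such conditioning in
\cite[Eq.~(6)]{HIT2}. As a proof for general service mechanisms, this
route needs the order statistics property, a check that conditioning on
future arrivals does not alter the service given so far, and Bayes' rule.

\smallskip\noindent
\emph{Main Contributions}\quad
We prove the theorem in its full generality with none of these three
steps and with no preparatory lemma. Consider the event that each of $k$
disjoint subintervals of $(0,t]$ receives one arrival and the rest of
$(0,t]$ receives none. Its probabilities in the two models differ by a
factor that does not depend on the subintervals, and this factor is the
$k$-th weight in the formula. One integration finishes the proof.

The formula is due to \cite{HIT}, as is the idea of integrating the
conditional distribution of departures that the two models share. The
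event above is the one used in the textbook derivation of the Poisson
likelihood \cite[Section 2.1]{DVJ}. Our contribution is the direct
argument obtained by comparing its unnormalized probabilities.

The comparison also shortens the proof of the other theorem of
\cite{HIT}, a truncation error bound for piecewise Markovian queues with
piecewise constant $f$. For $0<t\le T$, we identify that error exactly as
a tail probability of binomial and Poisson counts.

Section \ref{sec:model} fixes the model, and Section \ref{sec:main}
contains the whole proof of the main theorem. Section \ref{sec:error}
treats the truncation error, Section \ref{sec:example} gives an example,
and Section \ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

Fix an integer $K\ge1$, a time $T>0$, and a pdf $f$ that vanishes outside
$(0,T]$. For an interval $I$, let $F(I)=\int_I f(u)\,\dd u$. We write
$F(s,t)=F((s,t])$, which is zero if $s\ge t$. Thus
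\begin{equation}
F(0,t)+F(t,T)=1,\qquad t\ge0. \label{eq:total}
\end{equation}
For $a\ge0$, let $\Poi(a,k)=e^{-a}a^k/k!$, with $0^0=1$.

In the \emph{original model}, $K$ customers arrive at independent times
with pdf $f$. Let $X_1<\cdots<X_K$ be these times in increasing order,
and let $\bm X_k=(X_1,\ldots,X_k)$. The system starts empty. We write
$A(t)$ and $D(t)$ for the numbers of arrivals and departures in $[0,t]$,
where $D(t)\le A(t)$. The queue length is $L(t)=A(t)-D(t)$, and the
quantity to be found is
\[
\pi_\ell(t,K)=\Pr[L(t)=\ell],\qquad t\ge0,\ \ell=0,1,\ldots,K.
\]

The \emph{auxiliary model} also starts empty. Its arrivals form an NHPP
with rate $\alpha f(t)$, where $\alpha>0$ is arbitrary. That is, the
counts in disjoint intervals are independent, and the count in $I$ is
Poisson with mean $\Lambda(I)=\alpha F(I)$. We write
$\Lambda(s,t)=\alpha F(s,t)$, mark the random variables of this model
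with a hat, and set
\[
\hat p_{k,j}(t)=\Pr[\widehat A(t)=k,\ \widehat D(t)=j].
\]
In both models, arrival times are almost surely positive and distinct.
The only link between the service mechanisms is the following condition,
taken from \cite[Definition 6]{HIT}.

\begin{assumption}[Equivalent service mechanisms]\label{asm}
For each $t\ge0$ and $0\le j\le k\le K$, one Borel function $g_{t,k,j}$
is a version of both conditional probabilities below:
\begin{align*}
g_{t,k,j}(\bm x)
&=\Pr[D(t)=j\mid A(t)=k,\ \bm X_k=\bm x]\\
&=\Pr[\widehat D(t)=j\mid \widehat A(t)=k,\ \widehat{\bm X}_k=\bm x].
\end{align*}
\end{assumption}

For $k=0$, the vector $\bm x$ is empty and $g_{t,0,0}=1$. The cases $k=0$
and $t=0$ impose no restriction.

\begin{remark}
In \cite{HIT}, it is further assumed that $F(0,t)>0$ for $t>0$ and that
both queues satisfy a conditional lack of anticipation assumption. The
latter makes Assumption \ref{asm} a natural modeling condition. Neither
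is needed below.
\end{remark}

\section{Direct comparison with the model with NHPP arrivals}
\label{sec:main}

We define the weights
\[
w_k(t)=\frac{\Poi(\Lambda(t,T),K-k)}{\Poi(\Lambda(0,T),K)},
\qquad t\ge0,\ k=0,1,\ldots,K,
\]
where $\Lambda(0,T)=\alpha$.

\begin{theorem}[{\cite[Theorem 9]{HIT}}]\label{thm:main}
Under Assumption \ref{asm},
\begin{equation}
\pi_\ell(t,K)=\sum_{k=\ell}^K w_k(t)\,\hat p_{k,k-\ell}(t),
\qquad t\ge0,\ \ell=0,1,\ldots,K. \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Fix $t$ and $k\le K$. On $\Omega=\{\bm x:0<x_1<\cdots<x_k\le t\}$, which
is a single point if $k=0$, consider the measures
\[
\nu(C)=\Pr[A(t)=k,\ \bm X_k\in C],\qquad
\hat\nu(C)=\Pr[\widehat A(t)=k,\ \widehat{\bm X}_k\in C].
\]
Let $C=I_1\times\cdots\times I_k\subset\Omega$ be a nonempty box with
sides $I_i=(a_i,b_i]$. The sides are then disjoint, and both events say
that each $I_i$ receives one arrival and the rest of $[0,t]$ receives
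none. In the CTBP, there are $K!/(K-k)!$ ways to assign distinct
customers to the sides, and all other customers must come after $t$. In
the NHPP, each side contributes $\alpha F(I_i)e^{-\alpha F(I_i)}$, and
the rest contributes $e^{-\alpha(F(0,t)-\sum_iF(I_i))}$. Hence
\[
\nu(C)=\frac{K!}{(K-k)!}F(t,T)^{K-k}\prod_{i=1}^kF(I_i),
\qquad
\hat\nu(C)=\alpha^ke^{-\alpha F(0,t)}\prod_{i=1}^kF(I_i).
\]
By \eqref{eq:total}, the quotient of the factors in front of the products
is
\[
\frac{e^{-\alpha F(t,T)}\,(\alpha F(t,T))^{K-k}/(K-k)!}
{e^{-\alpha}\,\alpha^K/K!}=w_k(t).
\]
These boxes and the empty set form a $\pi$-system that generates the
Borel sets of $\Omega$, and countably many of them cover $\Omega$. A
finite measure is determined by its values on such a system, so
\begin{equation}
\nu=w_k(t)\,\hat\nu. \label{eq:key}
\end{equation}
Integrating the function of Assumption \ref{asm} gives
\[
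\Pr[A(t)=k,\ D(t)=j]=\int g_{t,k,j}\,\dd\nu
=w_k(t)\int g_{t,k,j}\,\dd\hat\nu=w_k(t)\,\hat p_{k,j}(t).
\]
Put $j=k-\ell$ and sum over $k=\ell,\ldots,K$.
\end{proof}

\begin{remark}
We never divide by $\Pr[A(t)=k]$, so degenerate cases need no separate
treatment. For instance, if $t\ge T$ and $k<K$, then $w_k(t)=0$ and both
sides of \eqref{eq:key} vanish. If $w_k(t)>0$, then $\nu$ and $\hat\nu$
have the same null sets. It is therefore enough that the two conditional
probabilities in Assumption \ref{asm} agree almost everywhere with
respect to either measure.
\end{remark}

\section{The truncation error for piecewise Markovian queues with
piecewise constant pdf of arrival times}\label{sec:error}

This section applies \eqref{eq:key} to the computational procedure of
\cite[Section 4]{HIT}. Assumption \ref{asm} remains in force.

\subsection{Markovian model and truncated uniformization}

Let $0=T_0<T_1<\cdots<T_N=T$ and $\Delta_n=T_n-T_{n-1}$. Suppose that
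$f=\gamma_n$ on $(T_{n-1},T_n]$, and put $\lambda_n=\alpha\gamma_n$.
Suppose also that the auxiliary model is a Markov chain
$(\widehat A(t),\widehat D(t),\widehat S(t))$, where $\widehat S(t)$
takes finitely many values. On $(T_{n-1},T_n]$, the chain is
time-homogeneous and arrivals occur at rate $\lambda_n$ in every state.

Let $\bm Q_n$ be the generator on this interval, restricted to the states
$(k,j,i)$ with $k\le K$. Choose $\theta_n>0$ at least as large as the
absolute value of every diagonal element of $\bm Q_n$, so that
$\theta_n\ge\lambda_n$. Put $\bm P_n=\bm I+\bm Q_n/\theta_n$. Given
integers $M_n\ge0$, the procedure starts from the initial distribution
$\hat{\bm p}^{\trunc}(0)$ of the chain and computes
\begin{equation}
\hat{\bm p}^{\trunc}(t)=\sum_{m=0}^{M_n}\Poi(\theta_n(t-T_{n-1}),m)\,
\hat{\bm p}^{\trunc}(T_{n-1})\bm P_n^m,\qquad t\in(T_{n-1},T_n].
\label{eq:trunc}
\end{equation}
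With $M_n=\infty$, this is the uniformization formula for the exact state
probabilities \cite{Tijms}. The output is the analogue of \eqref{eq:main},
\[
\pi_\ell^{\trunc}(t,K)=\sum_{k=\ell}^Kw_k(t)\sum_i
\hat p^{\trunc}_{k,k-\ell,i}(t),
\]
and its error is
\[
\delta(t)=\sum_{\ell=0}^K
\bigl|\pi_\ell(t,K)-\pi_\ell^{\trunc}(t,K)\bigr|.
\]

\subsection{Exact truncation error and error bounds}

Fix $t\in(0,T]$. Let $J_n=(T_{n-1},T_n]\cap(0,t]$, and let $\tau_n$ be
its length. Let $B_n$ and $\widehat B_n$ count the arrivals in $J_n$ in
the original and auxiliary models, respectively. Let $Y_1,\ldots,Y_N$ be
Poisson random variables with means $(\theta_n-\lambda_n)\tau_n$,
independent of one another and of the arrivals.

\begin{theorem}\label{thm:error}
For the piecewise Markovian model above and $t\in(0,T]$,
\begin{equation}
\delta(t)=\Pr[B_n+Y_n>M_n\text{ for some }n]. \label{eq:error}
\end{equation}
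\end{theorem}

\begin{proof}
Realize the auxiliary chain with a Poisson clock of rate $\theta_n$ on
$(T_{n-1},T_n]$. At each tick the chain moves according to $\bm P_n$,
where the missing mass represents the $(K+1)$-st arrival. From every
state, a tick is an arrival with probability $\lambda_n/\theta_n$. We may
therefore mark the arrival ticks independently in advance and draw each
move given its mark. By Poisson thinning, the marked ticks form the NHPP,
and we may take $Y_n$ to be the number of unmarked ticks in $J_n$.

The $m$-th term of \eqref{eq:trunc} accounts for the paths with $m$ ticks
in the current interval. Hence $\hat p^{\trunc}_{k,j,i}(t)$ is the
probability that the chain is in state $(k,j,i)$ at time $t$ and that
$\widehat B_n+Y_n\le M_n$ for all $n$. Theorem \ref{thm:main} then gives
$\pi_\ell^{\trunc}(t,K)\le\pi_\ell(t,K)$, so that
\[
1-\delta(t)=\sum_{\ell=0}^K\pi_\ell^{\trunc}(t,K)
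=\sum_{k=0}^Kw_k(t)
\Pr[\widehat A(t)=k,\ \widehat B_n+Y_n\le M_n\text{ for all }n].
\]
The $k$-th probability on the right is the $\hat\nu$-integral of
\[
\bm x\mapsto\Pr\bigl[\#\{r:x_r\in J_n\}+Y_n\le M_n\text{ for all }n\bigr].
\]
By \eqref{eq:key}, the $k$-th term of the sum is thus
$\Pr[A(t)=k,\ B_n+Y_n\le M_n\text{ for all }n]$. Summing over $k$ proves
\eqref{eq:error}.
\end{proof}

Part (i) of the next corollary is \cite[Theorem 12]{HIT}. Part (ii)
replaces the worst case $B_n\le K$ by the distribution of $B_n$.

\begin{corollary}\label{cor}
For the piecewise Markovian model above, the following statements hold
for all $t\in(0,T]$.
\begin{enumerate}
\item[(i)] If $\epsilon\in(0,1]$ and
$\sum_{m=0}^{M_n-K}\Poi(\theta_n\Delta_n,m)>(1-\epsilon)^{1/N}$ for all
$n$, then $\delta(t)<\epsilon$.
\item[(ii)] If $a_1,\ldots,a_N>0$ satisfy
$(K\gamma_n+\theta_n-\lambda_n)\Delta_n\le a_n\le M_n$ for all $n$, then
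\[
\delta(t)\le\sum_{n=1}^Ne^{M_n-a_n}(a_n/M_n)^{M_n}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We have $B_n\le K$ and $\E[Y_n]\le\theta_n\Delta_n$, and a Poisson
distribution function is non-increasing in the mean. Therefore
\[
1-\delta(t)\ge\prod_{n=1}^N\Pr[Y_n\le M_n-K]>1-\epsilon.
\]
(ii) The count $B_n$ is binomial with parameters $K$ and
$\gamma_n\tau_n$, so $\E[z^{B_n+Y_n}]\le e^{a_n(z-1)}$ for $z\ge1$.
Apply Markov's inequality with $z=M_n/a_n$, and use the union bound in
\eqref{eq:error}.
\end{proof}

\section{A numerical example for a Markovian queue}\label{sec:example}

Consider the CTBP/M/2 queue of \cite[Section 5]{HIT}. It has $N=30$,
$\Delta_n=10$, $\theta_n-\lambda_n=5$, $K\le1{,}100$, and $\gamma_n$
proportional to $n^2e^{-n/4}$. For the tolerance $10^{-14}$, the
truncation points reported there lie between 1,212 and 1,301.

We have $\max_nn^2e^{-n/4}<8.662$ and
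$\sum_{n=1}^{30}n^2e^{-n/4}>125.6$, so $\gamma_n\Delta_n<0.069$. We can
thus take $a_n=126$ in Corollary \ref{cor}(ii). With $M_n=235$ for every
$n$, we obtain
\[
\delta(t)\le30\,e^{109}(126/235)^{235}<2\times10^{-15},\qquad0<t\le T.
\]
The same tolerance is therefore met with fewer than one fifth of the
terms. As in \cite{HIT}, the bound covers truncation only and not
floating-point rounding.

\section{Conclusion}\label{sec:conclusion}

On the event of $k\le K$ arrivals by time $t$, the law of the arrival
times in the CTBP is $w_k(t)$ times their law in the NHPP. We obtained
this by evaluating one event in each model. Under equivalent service
mechanisms, the queue length formula of \cite{HIT} is the integral of one
function against this identity. For piecewise Markovian queues with
piecewise constant $f$, the integral of a second function gives the exact
truncation error on $(0,T]$.

\end{document}
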